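# Convergence rates and exact bias for the size distribution of spatial image clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The clusters of a random field on the unit square are its connected areas above a threshold, merged when closer than $\delta$. For $\delta>0$ and smooth Gaussian fields, Chen and Wang (2019) showed that the size distribution computed from pixels of side $h$ converges weakly to the true one. We study the error in Kolmogorov distance, for continuous Gaussian fields whose values are all positively correlated with one linear statistic. For $\delta>0$ it is bounded by a multiple of the mean modulus of continuity, and for Matérn fields of smoothness $\nu$ its exact exponent is $\min(\nu,1)$. For non-degenerate $C^2$ fields it is $O(h)$ uniformly in $\delta\ge0$, which covers ordinary connected components. Finally, let $\delta>0$ and let the field be stationary, isotropic and $C^3$, with a spectrum that has an interior point. If only the clusters inside a fixed dyadic inner window are counted, the error is $h^{4/3}\Gamma+o(h^{4/3})$ for a continuous function $\Gamma\not\equiv0$.

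**Keywords and phrases:** Discretization bias, excursion sets, random lattices, spatial statistics.

## 1. Introduction

Ecologists and hydrologists often summarize an image by the sizes of the patches on which a quantity such as soil moisture exceeds a threshold. Chen and Wang (2019) gave this practice a statistical foundation. Merging patches closer than a fixed $\delta>0$, they defined a distribution function $F$ of cluster size and its counterpart $F_k$ for pixels of side $h=2^{-k}$. Their Theorems 3.5 and 3.7 show that $F_k\to F$ weakly for twice differentiable Gaussian fields, under regularity and non-degeneracy conditions. No rate is given. The value $\delta=0$ used in practice is not covered. Neither is the exponential covariance, for which their simulations converged slowly.

The closest quantitative result we know is due to Beliaev and Muirhead (2018, Remark 1.14). It bounds the discretization error in the mean total number of excursion domains of a smooth stationary field by $O(h^{2-\eta})$ for every $\eta>0$, and involves neither sizes nor merging. Size distributions have been studied in the continuum by Beliaev and Wigman (2018) and on a fixed lattice by Cheng and Ginos (2026). Heiss et al. (2021) give deterministic bounds for the effect of resolution on persistent homology.

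In this paper we replace weak convergence by uniform convergence with rates, under a positivity condition that cannot simply be omitted. The bounds cover rough fields when $\delta>0$, and non-degenerate $C^2$ fields for all $\delta\ge0$. For smooth stationary fields with a sufficiently rich spectrum, the error has exact order $h$, and the lower bound comes from the edge of the image. Our main theorem describes what remains for isotropic fields and $\delta>0$ after edge clusters are discarded: an asymptotic formula of order $h^{4/3}$, with a coefficient expressed through random lattices. It arises from gaps slightly narrower than $\delta$ that no pair of grid points bridges.

Several ideas are borrowed. Interleaving comes from the stability theory of persistence (Cohen-Steiner, Edelsbrunner and Harer (2007)). Gaussian shifts of the level were used for component counts by Beliaev, McAuley and Muirhead (2022). Lattice points in thin caps were studied by Bárány and Larman (1998), and our use of Ratner's theorem follows Elkies and McMullen (2004).

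Section 2 gives the definitions and Section 3 the results. Section 4 contains concluding remarks, and the longer proofs are in Appendix A.

## 2. Preliminaries

Let $y$ be a Gaussian field with continuous paths on $D=[0,1]^2$, and let $A=\{s\in D:y(s)>0\}$. The mean is arbitrary, so other thresholds are included. Put $h=2^{-k}$ and $G_k=\{h,2h,\dots,1\}^2$, and let $\lambda$ be Lebesgue measure.

**Definition 2.1.** (Clusters). Let $\delta\ge0$. Link two points of $A$ if they lie in one connected component or are at distance less than $\delta$. The equivalence classes so generated are the *clusters*. Link two points of $A\cap G_k$ if their distance equals $h$ or is less than $\delta$. The resulting classes are the *grid clusters*. The area of a grid cluster is $h^2$ times its cardinality.

**Definition 2.2.** (Distribution functions). For $x\ge0$, let $N_x$ and $N_{x,k}$ be the numbers of clusters and grid clusters of area greater than $x$, and set
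$$F(x)=1-\frac{EN_x}{EN_0},\qquad F_k(x)=1-\frac{EN_{x,k}}{EN_{0,k}}.$$

For $\delta>0$ these are the functions of Chen and Wang (2019). We write $\|\cdot\|$ for the supremum over $x\ge0$, and $\omega_f(r)=\sup_{|s-t|\le r}|f(s)-f(t)|$. The letters $c,K$ denote positive constants that may change. They may depend on the law of $y$ and, unless stated otherwise, on $\delta$, but never on $k$ or $x$.

A *linear statistic* is a finite linear combination of the variables $y(s)-Ey(s)$. We use two conditions.

**(P)** There is a linear statistic $\xi$ of variance one such that $g(s)=\operatorname{Cov}(y(s),\xi)>0$ for all $s\in D$.

**(S)** The field is stationary on $\mathbb R^2$, and the support of its spectral measure has an interior point.

Condition (P) holds if the variance is positive and the covariance is nonnegative, as one sees by summing over a fine grid. It also follows from (S), by the next lemma.

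**Lemma 2.1.** *Suppose that (S) holds and the paths are $C^r$. Let $B$ be a closed disc or square. The functions $\operatorname{Cov}(y(\cdot),\xi)$, with $\xi$ a linear statistic, are dense in $C^r(B)$. The law of $y$ charges every nonempty open subset of $C^r(B)$.*

*Proof.* A continuous functional annihilating these functions is a compactly supported distribution whose Fourier transform vanishes on the support of the spectral measure. The transform is entire, so it is zero. This proves density. The support of a Gaussian law is its mean plus the closure of these functions (Bogachev (1998), Section 3.6). □

## 3. Main results

### 3.1. A stability property

For a deterministic $f\in C(D)$, let $N_x(u)$ and $N_{x,k}(u)$ be the counts for the set $\{f>u\}$. Let $M$ be the supremum of the number of pairwise disjoint clusters, taken from arbitrary levels $u$. Define $M_k$ in the same way for grid clusters. A superscript indicates the value of $\delta$ when needed.

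**Lemma 3.1.** *Suppose that $M<\infty$. For all $\delta\ge0$ and $x\ge0$,*
$$\int|N_{x,k}(u)-N_x(u)|\,du\le2(M+M_k)\,\omega_f(4h).$$
*If $f\in C^2(D)$ has Hessian of norm at most $\Lambda$ and $M^0<\infty$, then $\int|N^\delta_x(u)-N^0_x(u)|\,du\le M^0\Lambda\delta^2$.*

*Proof.* See Appendix A.1. □

### 3.2. Rates of convergence

**Theorem 3.1.** *Suppose that $y$ satisfies (P).*

*(1) If $\delta>0$, then $\|F_k-F\|\le K\,E\omega_y(2^{-k})$.*

*(2) If the paths are $C^2$ and $(y(s),\nabla y(s))$ is non-degenerate for each $s$, then $EN_0<\infty$ for all $\delta\ge0$, and*
$$\|F_k^\delta-F^\delta\|\le K2^{-k},\qquad\|F^\delta-F^0\|\le K\delta^2,$$
*with $K$ independent of $\delta$.*

*Proof.* The field $f=y/g-\xi$ is independent of $\xi$, and $A=\{f>-\xi\}$. Integrating over $\xi$ and using Lemma 3.1 gives
$$E|N_{x,k}-N_x|\le E\{(M+M_k)\,\omega_f(4h)\}.\tag{3.1}$$
Moreover,
$$\|F_k-F\|\le2\sup_x|EN_{x,k}-EN_x|/EN_0,\tag{3.2}$$
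and $EN_0\ge P(y(1,1)>0)>0$.

(1) Disjoint clusters, even from different levels, are at distance at least $\delta$, and so are disjoint grid clusters. Hence $M+M_k\le K$. We have $\omega_f\le K(\omega_y+\omega_g\sup|y|)$ and
$$|g(s)-g(t)|\le\{\operatorname{Var}(y(s)-y(t))\}^{1/2}\le\sqrt{\pi/2}\,E|y(s)-y(t)|.$$
Thus $E\omega_f(4h)\le KE\omega_y(h)$, as required.

(2) Put $\Lambda=1+\|f\|_{C^2}$. Let $P_k$ be the number of points of $G_k$ at which $f$ is at least as large as at each nearest neighbor. Every grid cluster contains such a point, so $M_k\le P_k$. Any given cluster also contains one for large $k$, namely its highest grid point. Hence $M\le\liminf P_k$ for every $\delta$.

Suppose that $p$ has both neighbors in $j\in\{0,1,2\}$ coordinate directions, and let $Z$ be the vector of the corresponding partial derivatives of $f$ at $p$. If $p$ is counted, then $|Z|\le2\Lambda h$. The covariance of $Z$ is non-degenerate, uniformly in $p$. Gaussian regression therefore gives $\Lambda\le\Lambda'+K|Z|$, where $\Lambda'$ is independent of $Z$ and has moments bounded uniformly in $p$. For small $h$, the inequality $|Z|\le2\Lambda h$ forces $\Lambda\le2\Lambda'$, so
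$$E(\Lambda;\,|Z|\le2\Lambda h)\le E(2\Lambda';\,|Z|\le4\Lambda'h)\le Kh^j.$$
There are $O(h^{-j})$ such points. Hence $E(\Lambda P_k)\le K$, and $E(\Lambda M)\le K$ by Fatou's lemma. The first bound follows from (3.1) and (3.2). The second follows in the same way from the second part of Lemma 3.1. □

**Remark 1.** For $\delta>0$, weak convergence alone does not need (P). Indeed, Fubini's theorem gives $\lambda\{y=0\}=0$ almost surely whenever the variance is positive, which verifies the hypothesis of Chen and Wang's Theorem 3.5. Uniform convergence can fail without (P). Take $y(s)=\xi_1\cos3\pi s_1+\xi_2\sin3\pi s_1$ with independent standard normal coefficients, and $\delta<1/3$. Then $F$ jumps at $1/3$ and no $F_k$ does.

The exponents in Theorem 3.1 for $F_k-F$ are attained. Recall that a Matérn field has spectral density proportional to $(a^2+|w|^2)^{-1-\nu}$, and that $\nu=1/2$ gives the exponential covariance.

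**Theorem 3.2.** *Suppose that $y$ satisfies (S) and that $k$ is large.*

*(1) If the paths are $C^1$ and $\delta>0$, or $C^2$ and $\delta\ge0$, then $c2^{-k}\le\|F_k-F\|\le K2^{-k}$.*

*(2) If $y$ is Matérn with $0<\nu<1$ and $\delta>0$, then*
$$ck^{-1/2}2^{-k\nu}\le\|F_k-F\|\le Kk^{1/2}2^{-k\nu}.$$
*This also holds for $\nu=1$, with $k$ in place of $k^{1/2}$ on the right.*

*Proof.* See Appendix A.2. □

### 3.3. The exact bias for interior clusters

Let $\delta>0$. Fix an open square $W\subset D$ with dyadic vertices and sides parallel to the axes, at distance more than $\delta$ from $\partial D$. Define $N^\circ_x$, $N^\circ_{x,k}$, $F^\circ$ and $F^\circ_k$ as before, counting only the clusters and grid clusters contained in $W$. Such clusters cannot continue outside the image. We can now state the main theorem.

**Theorem 3.3.** *Suppose that $\delta>0$ and that $y$ is isotropic, satisfies (S) and has $C^3$ paths. There is a continuous function $\Psi$, given by (A.7), such that uniformly in $x\ge0$,*
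$$2^{4k/3}\{EN^\circ_{x,k}-EN^\circ_x\}\to\Psi(x),$$
$$2^{4k/3}\{F^\circ_k(x)-F^\circ(x)\}\to\Gamma(x)=\frac{\{1-F^\circ(x)\}\Psi(0)-\Psi(x)}{EN_0^\circ}.$$
*Moreover, $\Psi(0)>0$, and $\Gamma(x)\ge cx^{5/6}$ for small $x$. In particular, $\|F_k^\circ-F^\circ\|\sim\|\Gamma\|\,2^{-4k/3}$ with $\|\Gamma\|>0$.*

*Proof.* See Appendices A.3 and A.4. □

The theorem applies to the covariances $e^{-r^2}$ and $\sin(r)/r$ simulated by Chen and Wang (2019), and to Matérn fields with $\nu>3$.

### 3.4. Estimation

Given $n$ independent images, let $\hat F_{k,n}$ and $\hat F^\circ_{k,n}$ be the empirical distribution functions of the pooled grid cluster areas, with $0/0=0$. Since $G_{k-1}\subset G_k$, the same images give
$$\tilde F_{k,n}=\frac{2^{4/3}\hat F^\circ_{k,n}-\hat F^\circ_{k-1,n}}{2^{4/3}-1}.$$

**Corollary 3.1.** *Let $\delta>0$. Under (P),*
$$E\|\hat F_{k,n}-F\|\le K\{n^{-1/2}+E\omega_y(2^{-k})\}.$$
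*Under the conditions of Theorem 3.3, uniformly in $n$ as $k\to\infty$,*
$$E\|\tilde F_{k,n}-F^\circ\|\le Kn^{-1/2}+o(2^{-4k/3}).$$

*Proof.* We have $N_{x,k}=\sum_{j\le K}1\{X_j>x\}$, where $X_j$ is the $j$th largest area, or zero if there is none. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each $X_j$ and argue as in (3.2). This gives $E\|\hat F_{k,n}-F_k\|\le Kn^{-1/2}$, and likewise for interior clusters when $k$ is large. Now use Theorems 3.1 and 3.3. The terms in $\Gamma$ cancel in $\tilde F_{k,n}$. □

## 4. Concluding remarks

For fixed $\delta>0$, we have found three regimes for the error of the cluster size distribution. Rough Matérn fields give $h^\nu$ up to logarithms, smooth fields satisfying (S) give $h$, and interior clusters of smooth isotropic fields satisfying (S) give $h^{4/3}$. The last exponent does not improve with further smoothness, but extrapolation removes the leading term.

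We have not closed the logarithmic gap in Theorem 3.2(2). The analogues of Theorem 3.3 for anisotropic fields, for $\delta=0$ and for growing domains also remain to be studied.

## Appendix A: Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 3.1

Fix $\epsilon>0$. Let $X_u$ be the set of clusters of $\{f>u\}$ with area greater than $x$. Inclusion maps $X_u$ to $X_v$ for $v<u$. Let $r(u,v)$ be the size of the image, and put
$$b(u)=|X_u|-r(u+\epsilon,u),\qquad d(u)=|X_u|-r(u,u-\epsilon).$$
Along a progression $u_j=u_0-j\epsilon$, $j\in\mathbb Z$, the clusters counted by the various $b(u_j)$ are pairwise disjoint. Hence $\sum b(u_j)\le M$. Also $|X_{u_{j+1}}|-|X_{u_j}|=b(u_{j+1})-d(u_j)$, and $X_u$ is empty for large $u$, so $\sum d(u_j)\le M$. Integrating over $u_0\in[0,\epsilon)$ gives $\int(b+d)\le2M\epsilon$.

Let $Y_u$ be a second family of this kind, with bound $M'$. Suppose that there are maps $X_u\to Y_{u-\epsilon}$ and $Y_u\to X_{u-\epsilon}$ whose compositions are the inclusion maps. Then
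$$|Y_u|\ge r(u+\epsilon,u-\epsilon)\ge|X_u|-b(u)-d(u).$$
By symmetry,
$$\int\big||X_u|-|Y_u|\big|\,du\le2(M+M')\epsilon.\tag{A.1}$$

We construct such maps for grid clusters, with any $\epsilon>\omega_f(4h)$. Let $\pi:D\to G_k$ round each coordinate upward, with $0$ sent to $h$. Any two points of a cluster $C$ at level $u$ are joined by a chain in $C$ with steps shorter than $\max(\delta,h)$. For one step $s,t$, move both points toward each other by $\min(3h/2,|s-t|/2)$, obtaining $s',t'$. Then $\pi(s')$ and $\pi(t')$ are equal or at distance less than $\delta$. Furthermore, $\pi(s)$ is joined to $\pi(s')$ by a nearest-neighbor path within $4h$ of $s$, and similarly for $t$. Thus $\pi(C)$ lies in one grid cluster at level $u-\epsilon$, whose area is at least $\lambda(C)$.

Conversely, the closed pixels $p+[-h,0]^2$ of a grid cluster at level $u$ lie in one cluster at level $u-\epsilon$, whose area is at least as large. Both compositions are inclusion maps, so (A.1) gives the first assertion.

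For the second, a segment shorter than $\delta$ with endpoints in $\{f>u\}$ lies in $\{f>u-\Lambda\delta^2/8\}$. Each cluster therefore lies in one component at that lower level. Each component lies in a cluster, and $M^\delta\le M^0$. Apply (A.1) again. □

### A.2. Proof of Theorem 3.2

The upper bounds follow from Lemma 2.1 and Theorem 3.1. In part (2) we use Dudley's entropy bound (Adler and Taylor (2007), Section 1.3), which gives $E\omega_y(h)\le Kh^\nu k^{1/2}$ for $\nu<1$ and $E\omega_y(h)\le Khk$ for $\nu=1$.

Since $F_k(h^2/2)=0$,
$$\|F_k-F\|\ge F(h^2/2)\ge c\,P\{0<\lambda(A)\le h^2/2\}.$$
Let $f=y/g-\xi$ and $f^*=\max_Df$. Suppose that, with probability bounded away from zero,
$$\lambda\{f>f^*-\epsilon\}\le h^2/2.\tag{A.2}$$
We may also require $|f^*|\le K$. The independent variable $-\xi$ then falls in $(f^*-\epsilon,f^*)$ with probability at least $c\epsilon$. Hence $\|F_k-F\|\ge c\epsilon$.

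(1) With positive probability both partial derivatives of $f$ are below $-1$ throughout $D$. Then (A.2) holds with $\epsilon=h$.

(2) For small $r$, put $\epsilon=r^\nu/\sqrt{\log(1/r)}$. Let $\phi$ be smooth and supported in the open unit disc, with $\phi(0)=1$. The Cameron–Martin space of $y$ is the Sobolev space $H^{1+\nu}(\mathbb R^2)$. The function $\psi=\epsilon(\max g)\,\phi((\cdot-s)/r)$ therefore has norm $\sigma\le K/\sqrt{\log(1/r)}$.

Adding $\psi$ to $y$ carries the event $\{f(s)>f^*-\epsilon\}$ into the event $E_s$ that all maximizers of $f$ lie within $r$ of $s$. The density of the shifted law is $e^{\sigma Z-\sigma^2/2}$, with $Z$ standard normal. Splitting at $Z=3\sqrt{\log(1/r)}$ gives
$$P\{f(s)>f^*-\epsilon\}\le KP(E_s)+r^2.$$
As $\int_DP(E_s)\,ds\le\pi r^2$, we obtain $E\lambda\{f>f^*-\epsilon\}\le Kr^2$. Take $r$ to be a small fixed multiple of $h$. Markov's inequality then gives (A.2) with probability at least $1/2$. □

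### A.3. A grid in random position

Let $\rho(s)=R_\theta(s+w)$, where $R_\theta$ is a rotation and $(\theta,w)$ is uniform on $[0,2\pi)\times[0,1]^2$. Put $L=\rho(h\mathbb Z^2)$. Probability and expectation over $\rho$ are denoted by $P_\rho$ and $E_\rho$.

The first lemma is an elementary relative of the random Minkowski theorem of Athreya and Margulis (2009).

**Lemma A.1.** *For every open rectangle $R$, we have $P_\rho(L\cap R=\emptyset)\le Kh^2/\lambda(R)$.*

*Proof.* We may assume that $R$ has horizontal side $\sigma rh$ and vertical side $rh/\sigma$, with $\sigma\ge1$. The map $h^{-1}\operatorname{diag}(\sigma^{-1},\sigma)$ takes $R$ to a square of side $r$, and $L$ to a translate of a lattice of covolume one.

If this lattice has shortest vector of length $l$, then $l^2\le2/\sqrt3$ and the lattice lies on lines $1/l$ apart. Every point of the plane is thus within $1/l$ of it. An empty square forces $l\le2/r$. So some $z\in\mathbb Z^2$ has $0<|z|\le2\sigma/r$ and $|(R_\theta z)_2|\le2/(\sigma r)$. For each $z$ this has probability at most $K/(\sigma r|z|)$, and the sum is at most $K/r^2$. □

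The second lemma is a form of the variance bound of Kendall (1948); see also Brandolini, Hofmann and Iosevich (2003). We need its dependence on the boundary.

**Lemma A.2.** *Let $C$ be a bounded open set whose boundary consists of finitely many disjoint closed $C^2$ curves, with $C$ on one side of each. Let $l(C)$ be their total length and $\kappa(C)$ their total absolute curvature. Then*
$$E_\rho\{h^2\#(C\cap L)-\lambda(C)\}^2\le Kh^3\,l(C)\,\kappa(C).$$

*Proof.* By Parseval's identity, the left side is $\sum_{z\in\mathbb Z^2\setminus\{0\}}E_\rho|\hat1_C(R_\theta z/h)|^2$. It suffices to prove
$$\int_{S^1}|\hat1_C(re)|^2\,de\le K\,l(C)\kappa(C)\,r^{-3}.$$
Each closed curve has total absolute curvature at least $2\pi$. So we can cut $\partial C$ into at most $K\kappa(C)$ arcs, each of total absolute curvature at most $1/10$. By the divergence theorem, $2\pi r|\hat1_C(re)|\le\sum|I(e)|$, where the sum is over arcs,
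$$I(e)=\int_{\rm arc}\exp(-2\pi ir\,e\cdot s)\,e\cdot\mathbf n(s)\,ds,$$
and $\mathbf n$ is the unit normal.

Consider an arc of length $l$ with initial unit tangent $\mathbf t$. If $|e\cdot\mathbf t|\ge1/4$, integration by parts along the arc gives $|I(e)|\le K/r$. Since also $|I(e)|\le l$, we get $|I(e)|^2\le Kl/r$.

For the other directions, insert a smooth cutoff in $e$ supported in $\{|e\cdot\mathbf t|\le1/2\}$, and expand $|I(e)|^2$. For $s,t$ on the arc, the angular derivative of $e\cdot(s-t)$ has modulus at least $|s-t|/2$ on this support. Two integrations by parts in $e$ bound the integral by
$$K\iint(1+r|s-t|)^{-2}\,ds\,dt\le Kl/r.$$
Thus $\int|I|^2\le Kl/r$ for each arc. The Minkowski and Cauchy–Schwarz inequalities finish the proof. □

Let $\mathcal L_1,\mathcal L_2$ be independent uniform translates of a single lattice drawn from the Haar probability measure on $SL_2(\mathbb R)/SL_2(\mathbb Z)$. We use three published facts.

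- For uniform $\theta$, the lattice $\operatorname{diag}(r^{-1},r)R_\theta\mathbb Z^2$ converges in law to Haar measure as $r\to\infty$ (Eskin and McMullen (1993)).
- Haar measure is ergodic for the horocycle flow.
- An ergodic invariant probability measure for a unipotent flow on a finite-volume homogeneous space is the invariant measure on a closed orbit of a closed connected subgroup containing the flow (Ratner (1991)).

**Lemma A.3.** *Fix $s$ and $t=s+(0,\delta)$, and put $\Sigma_h=\operatorname{diag}(h^{-2/3},h^{-4/3})$. Then $(\rho,\Sigma_h(L-s),\Sigma_h(L-t))$ converges in law to $(\rho,\mathcal L_1,\mathcal L_2)$, with $\rho$ independent of $(\mathcal L_1,\mathcal L_2)$.*

*Proof.* Consider $\mathcal M_h(\theta)=\Sigma_h(hR_\theta\mathbb Z^2-(0,\delta))$, a point of the space $ASL_2(\mathbb R)/ASL_2(\mathbb Z)$ of translated lattices. Give $\theta$ any continuous density. The laws of $\mathcal M_h$ are tight, by the first fact and because this space has compact fibers over the space of lattices. Let $\mu$ be a limit point.

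We have $\mathcal M_h(\theta+\tau h^{2/3})=U_{h,\tau}\mathcal M_h(\theta)$, where
$$U_{h,\tau}(z)=\Sigma_h\big\{R_{\tau h^{2/3}}\big(\Sigma_h^{-1}z+(0,\delta)\big)-(0,\delta)\big\}.$$
As $h\to0$ these affine maps converge to
$$U_\tau(a,b)=(a-\delta\tau,\ b+\tau a-\delta\tau^2/2).$$
Hence $\mu$ is invariant under the unipotent flow $U$. Its projection to the space of lattices is invariant under the horocycle flow, and is absolutely continuous by the first fact. By ergodicity, the projections of $\mu$ and of almost all its ergodic components are Haar measure.

Let $H$ be the group that Ratner's theorem attaches to such a component. Its group of linear parts has an orbit of full measure, so it is $SL_2(\mathbb R)$. The translations in $H$ form a subgroup invariant under $SL_2(\mathbb R)$, which is $\{0\}$ or $\mathbb R^2$. In the first case, the element of $H$ with linear part $-I$ is central, so $H$ fixes the unique fixed point of that element. This is impossible, because $U$ has no fixed point in the plane. Thus $H=ASL_2(\mathbb R)$, and $\mu$ is Haar measure.

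As the density was arbitrary, $\mathcal M_h$ is asymptotically independent of $\theta$. Write $w=w_h+hw'$, with $w_h\in h\mathbb Z^2$ and $w'\in[0,1)^2$. Given $(\theta,w_h)$, the set $\Sigma_h(L-s)$ is a uniform translate of the lattice underlying $\mathcal M_h$, and $\Sigma_h(L-t)=\Sigma_h(L-s)+\mathcal M_h$. Since $w_h\to w$, the lemma follows. □

### A.4. Proof of Theorem 3.3

Constants may now also depend on $W$. We take $h$ small enough that $h<\delta/10$ and the sides of $W$ lie on grid lines.

**Step 1. Reduction to a random level.** Let $B$ be the closed disc of radius $4$ about the origin. By Lemma 2.1, choose $\xi$ as in (P) with $g>0$ on $B$. Let $\chi\ge0$ be smooth, equal to one on $B(0,3)$, and positive exactly on the interior of $B$. With an independent uniform $\zeta\in(0,1)$, set
$$\ell=1+\zeta+\max_B|y/g-\xi|,\qquad f=\chi\cdot(y/g-\xi+\ell).$$
Then $(f,\ell)$ is independent of $\xi$. On $B(0,3)$ we have $f>1$, and $y>0$ if and only if $f>\ell-\xi$. The variable $\Lambda=1+\|f\|_{C^2}$ has finite mean.

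Put $A_u=\{f>u\}$ and $W_\rho=\rho W$. Let $N^\circ_x(u)$ and $N^\circ_{x,k}(u)$ be the counts for the set $A_u$, the grid $L$ and the window $W_\rho$. They depend only on $f$ in $\rho D\subset B(0,3)$, and vanish for $u\le1$. Since the law of $y$ is invariant under rigid motions,
$$EN^\circ_{x,k}-EN^\circ_x=E\int_1^\infty\varphi(u-\ell)\,E_\rho\{N^\circ_{x,k}(u)-N^\circ_x(u)\}\,du,\tag{A.3}$$
where $\varphi$ is the standard normal density.

Cover $B$ by disjoint half-open squares $S_1,\dots,S_m$ of side $\delta/10$. Put
$$v_{ij}=\sup\{\min(f(s),f(t)):s\in S_i,\ t\in S_j,\ |s-t|<\delta\}.$$
At level $u\ge1$, form the graph with vertices $\{i:v_{ii}>u\}$ and edges $\{ij:v_{ij}>u\}$, loops included. The clusters of $A_u$ are the sets $A_u\cap\bigcup_{i\in I}S_i$, where $I$ is a component of this graph. Over all levels, these index sets are nested or disjoint. So there are at most $2m$ of them, and each occurs on an interval of levels.

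Let $N^*_x(u)$ count the clusters $C$ of $A_u$ with $C\cap L\subset W_\rho$ and $h^2\#(C\cap L)>x$. All three counts are at most $m$.

**Step 2. Errors in area and position.** We show that
$$\int_1^\infty E_\rho|N^*_x(u)-N^\circ_x(u)|\,du\le K\Lambda h^{3/2}\log(1/h).\tag{A.4}$$
Fix $I$, with cluster $C_u$ and area $V(u)$ for $u$ in its interval. By Sard's theorem almost every level is regular. At such a level put $J(u)=\int_{\partial C_u}|\nabla f|^{-1}$. Then
$$l(C_u)\le\Lambda J(u),\qquad2\pi\le\kappa(C_u)\le\Lambda J(u).$$
The coarea formula gives $V(u)-V(u')\ge\int_u^{u'}J$ for $u<u'$. Hence, for Borel $\phi\ge0$,
$$\int\phi(V(u))J(u)\,du\le\int_0^{\lambda(B)}\phi(z)\,dz.\tag{A.5}$$
By Lemma A.2, the probability that exactly one of $V(u)$ and $h^2\#(C_u\cap L)$ exceeds $x$ is at most
$$K\Lambda J(u)\min\{1,\,h^{3/2}/|V(u)-x|\}.$$
By (A.5), the integral of this quantity satisfies the bound in (A.4).

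Next suppose that $C_{u'}\not\subset W_\rho$, and let $s$ maximize $f$ on $\overline{C_{u'}}\setminus W_\rho$. Then $f(s)>u'$, and $s$ is a local maximizer of $f$ on the complement of $W_\rho$. Either $s\notin\overline{W_\rho}$ and $\nabla f(s)=0$, or the derivative at $s$ vanishes along a grid line containing a side of $W_\rho$. In both cases some $p\in L\setminus W_\rho$ within $\sqrt2h$ of $s$ has $f(p)\ge f(s)-\Lambda h^2$. Thus $p\in C_u$ for all $u\le u'-\Lambda h^2$ in the interval. So the levels at which $C_u\cap L\subset W_\rho$ but $C_u\not\subset W_\rho$ have measure at most $\Lambda h^2$. This proves (A.4).

Taking $\phi=1_{[0,x]}$ in (A.5) and using $\Lambda J\ge1$ also gives $E(N_0^\circ-N_x^\circ)\le Kx$. Since $EN_0^\circ>0$ by Lemma 2.1, we have $F^\circ(x)\le Kx$.

**Step 3. Missing links.** Say that the edge $ij$ is *realized* at level $u$ if there are $p,q\in L\cap A_u$, within $\delta/3$ of $S_i$ and $S_j$ respectively, with $|p-q|<\delta$. Any two points within $\delta/3$ of the same square are at distance less than $\delta$. If all edges at level $u$ are realized, it follows that $C\cap L$ is a single grid cluster for each cluster $C$. Then $N^\circ_{x,k}(u)=N_x^*(u)$.

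We claim that, for $1\le u<v=v_{ij}$,
$$P_\rho(ij\text{ is not realized at }u)\le K\Big(\frac{\Lambda h^{4/3}}{v-u}\Big)^{3/2}.\tag{A.6}$$
Choose $s_0\in\overline{S_i}$ and $t_0\in\overline{S_j}$ with $|s_0-t_0|\le\delta$ and $f(s_0),f(t_0)\ge v$. Moving them toward each other as in Appendix A.1 and rounding to $L$ realizes the edge whenever $v-u>3\Lambda h$.

Call $(s,t)$ *admissible* if $f(s),f(t)\ge v$ and $|s-s_0|,|t-t_0|\le\delta/10$. Some vertex $p$ of the grid square containing $s$ satisfies $\nabla f(s)\cdot(p-s)\ge0$, and hence $f(p)\ge f(s)-\Lambda h^2$. This gives the following observation.

$(*)$ If an admissible pair has $|s-t|\le\delta-3h$, then the edge is realized at every $u<v-\Lambda h^2$.

In that case (A.6) holds. Otherwise, let $(s,t)$ minimize
$$|s-t|+300h\delta^{-2}\big(|s-s_0|^2+|t-t_0|^2\big)$$
among admissible pairs. The minimum is at most $\delta$ and $|s-t|>\delta-3h$, so $|s-s_0|,|t-t_0|<\delta/10$. Put $e=(t-s)/|t-s|$. By the Lagrange multiplier rule, each of $\nabla f(s)$ and $\nabla f(t)$ is a multiple, possibly zero, of a vector $e+O(h)$. Their components along $e^\perp$ are therefore at most $K\Lambda h$.

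For $h^2\le\tau\le h$, consider the two rectangles
$$\{s+ae^\perp+be\},\qquad\{t+ae^\perp-be\},\qquad|a|<\sqrt{\delta\tau}/2,\quad\tau<b<2\tau.$$
Any point of the first is at squared distance less than $(\delta-2\tau)^2+\delta\tau<\delta^2$ from any point of the second. By Taylor's formula, $f>v-K_1\Lambda\tau$ on both, for a constant $K_1\ge3$. By Lemma A.1, both meet $L$ except with probability $Kh^2\tau^{-3/2}$. Take $\tau=(v-u)/(K_1\Lambda)$. This proves (A.6), since the bound is trivial for $\tau<h^2$ and the edge is always realized for $\tau>h$.

By (A.4) and (A.6), the integral over $u$ in (A.3) has modulus at most $K\Lambda h^{4/3}$, uniformly in $x$. Dominated convergence thus allows us to compute the limit for fixed $f$ and $\ell$.

**Step 4. Almost sure properties.** A *binormal* at level $v>0$ is a pair $\{s,t\}$, with $t=s+\delta e$ and $|e|=1$, such that $f(s)=v$ and
$$\Xi(s,e)=\big(f(s)-f(t),\ \nabla f(s)\cdot e^\perp,\ \nabla f(t)\cdot e^\perp\big)=0.$$
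For fixed $x\ge0$, the following hold almost surely.

1. The Jacobian of $\Xi$ is invertible at each binormal. In particular, finitely many binormals have level at least one.
2. The levels of distinct binormals are distinct, and are regular values of $f$.
3. At such a level $v$, no nonempty union of components of $A_v$ has area $x$.

Given $y$, the variable $\ell-\xi$ has a density. By Fubini's theorem it suffices to prove these statements for $f=\chi\cdot(y/g+a)$ with fixed $a$. By Lemma 2.1, the values and gradients of this Gaussian field at distinct interior points of $B$ are jointly non-degenerate.

We use Propositions 6.5 and 6.11 of Azaïs and Wschebor (2009). They concern random maps whose one-point densities are locally bounded. Almost surely, such a $C^2$ map between spaces of equal dimension has only non-degenerate zeros, and such a $C^1$ map into a space of higher dimension has no zeros. The first result gives property 1. The second gives property 2, because it excludes each of the following:

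- a binormal with a critical endpoint (4 equations in 3 variables);
- a binormal and another critical point at its level (6 in 5);
- two disjoint binormals at one level (7 in 6);
- two collinear binormals with a common endpoint (5 in 3).

For property 3, perturb $y$ to $y+\tau\psi$. By properties 1 and 2, a binormal, its level and a union $C$ of components at that level continue differentiably in $\tau$. The derivative of the area at $\tau=0$ is
$$\int_{\partial C}(\chi\psi/g-\dot v)\,|\nabla f|^{-1},$$
where $\dot v$ is linear in the values and gradients of $\psi$ at $s$ and $t$. This functional is continuous on $C^3(B)$. It is positive on a bump function centered on $\partial C$ away from $s$ and $t$. Hence it is nonzero for some $\psi$ in a fixed countable dense family of functions $\operatorname{Cov}(y(\cdot),\xi')$.

On each line in direction $\psi$, there are only countably many points at which such an area equals $x$ with nonzero derivative. The conditional law of $y$ on such a line is non-degenerate normal. Property 3 follows.

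**Step 5. The limit.** Fix $f$ with properties 1–3, and let $x_k\to x$. Suppose that $v_{ij}>1$ is not the level of a binormal. Then some admissible pair has $|s-t|<\delta$, for otherwise $(s_0,t_0)$ would locally minimize the distance on $\{f\ge v_{ij}\}^2$ and be a binormal. So $(*)$ applies to this edge for small $h$.

Fix $T>0$. By (A.4), $(*)$ and (A.6), we may restrict the integral in (A.3) to the intervals $[v-Th^{4/3},v)$, where $v>1$ is a binormal level, and replace $N_x^\circ$ by $N_x^*$. The error is at most $h^{4/3}\{K\Lambda^{3/2}T^{-1/2}+o(1)\}$.

Fix such a $v$. As it is regular, $\{f\ge v\}=\overline{A_v}$. For $u$ slightly below $v$, the set $A_u$ is therefore a union of small enlargements $C(u)$ of the clusters $C$ of $A_v$. In each $C$, choose a finite $\delta/2$-dense set that is connected by steps shorter than $\delta$. Rounding it to $L$ shows that $C(u)$ and $C(u)\cap L$ are each connected by such steps, when $h$ and $v-u$ are small.

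Distinct clusters of $A_v$ are at distance at least $\delta$, and a pair attaining $\delta$ is a binormal. If there is no such pair, the interval contributes nothing. Otherwise there is exactly one, with $s\in\partial C'$ and $t\in\partial C''$, and we call it a *neck*. Put
$$\iota(C)=1\{C\subset W_\rho,\ \lambda(C)>x\},\qquad\Delta(x)=\iota(C')+\iota(C'')-\iota(C'\cup C'').$$
For a small fixed $r_0$, let
$$Z_h=h^{-4/3}\min\{v-\min(f(p),f(q)):p,q\in L,\ |p-q|<\delta,\ |p-s|\le r_0,\ |q-t|\le r_0\}.$$
The sets $C'(u)$ and $C''(u)$ form one cluster. Their grid points form two grid clusters precisely when $v-u\le h^{4/3}Z_h$. Their grid areas converge to $\lambda(C')$ and $\lambda(C'')$. For almost every $\rho$, each of $C',C''$ either has its closure in $W_\rho$ or meets the exterior of $W_\rho$. By property 3, for almost every $\rho$ and all small $h$,
$$N^\circ_{x_k,k}(u)-N^*_{x_k}(u)=\Delta(x)\,1\{v-u\le h^{4/3}Z_h\}$$
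throughout the interval. The interval thus contributes
$$h^{4/3}\big[\varphi(v-\ell)\,E_\rho\{\Delta(x)\min(Z_h,T)\}+o(1)\big].$$

Choose axes with $e=(0,1)$, and write $p=s+(a,b)$ and $q=t+(a',b')$. There are $\alpha,\beta>0$ and boundary curvatures $\kappa_1,\kappa_2$ such that
$$v-f(p)=\alpha(b+\kappa_1a^2/2)+o(a^2+|b|),$$
$$v-f(q)=\beta(\kappa_2a'^2/2-b')+o(a'^2+|b'|).$$
For $p\in\partial C'$ and $q\in\partial C''$, we have $|p-q|=\delta+Q(a,a')$ to second order, where
$$2Q=\kappa_1a^2+\kappa_2a'^2+(a-a')^2/\delta.$$
Hence $Q\ge0$. On the surface $|p-q|=\delta$, in the coordinates $(b,a,a')$, the linear part of $\Xi$ is
$$\big(-(\alpha+\beta)b,\ -\alpha\,\partial_aQ+O(b),\ -\beta\,\partial_{a'}Q+O(b)\big).$$
By property 1, $Q$ is therefore positive definite.

The condition $|p-q|<\delta$ reads $2\delta(b-b')>(a-a')^2+(b-b')^2$. Define
$$\Phi=\max\{\alpha(b+\kappa_1a^2/2),\ \beta(\kappa_2a'^2/2-b')\},$$
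$$Z=\inf\{\Phi:(a,b)\in\mathcal L_1,\ (a',b')\in\mathcal L_2,\ 2\delta(b-b')>(a-a')^2\}.$$
On the set $\{2\delta(b-b')\ge(a-a')^2\}$, the inequality $\Phi\le0$ implies $Q\le0$, and then that all four coordinates vanish. By homogeneity, $\Phi$ is bounded below on this set by a positive multiple of $a^2+a'^2+|b|+|b'|$.

Consequently, if $r_0$ is small, $\min(Z_h,T)$ depends only on pairs in a bounded region after scaling by $\Sigma_h$. On that region the objective and the constraint converge uniformly to those defining $Z$. Almost surely no pair in $\mathcal L_1\times\mathcal L_2$ lies on the boundary of the constraint. By Lemma A.3, $(\rho,\min(Z_h,T))$ converges in law to $(\rho,\min(Z,T))$, with independent components.

By (A.6), $P(Z>z)\le K\Lambda^{3/2}z^{-3/2}$, so $\gamma=EZ$ is finite. It depends only on $\alpha,\beta,\kappa_1,\kappa_2$ and $\delta$. Letting $T\to\infty$ and then taking expectations, we obtain
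$$h^{-4/3}\{EN^\circ_{x_k,k}-EN^\circ_{x_k}\}\to\Psi(x):=E\sum_{\text{necks with }v>1}\varphi(v-\ell)\,\gamma\,E_\rho\Delta(x).\tag{A.7}$$
This holds for every convergent sequence $x_k$, and all counts vanish for $x\ge1$. Hence $\Psi$ is continuous and the convergence is uniform. Expanding the ratio that defines $F_k^\circ$ gives the formula for $\Gamma$.

**Step 6. The limit is not zero.** For every neck,
$$\Delta(0)\ge1\{C'\subset W_\rho\},\qquad\Delta(0)-\Delta(x)\ge1\{C'\subset W_\rho,\ \lambda(C')\le x\}.\tag{A.8}$$
It therefore suffices to find enough necks at which $C'$ is small.

We first bound $\gamma$ below when $\alpha\le\beta$, $\kappa_1\ge2/\delta$ and $|\kappa_2|\le1/(2\delta)$. In this case $\kappa_2a'^2+(a-a')^2/\delta\ge-a^2/\delta$. So $Z<z$ requires a point of $\mathcal L_1$ in the region
$$-z/\alpha-a^2/(2\delta)<b<z/\alpha-\kappa_1a^2/2.$$
The expected number of such points is the area of the region, which is at most $K(z/\alpha)^{3/2}\kappa_1^{-1/2}$. Hence
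$$\gamma\ge c\,\alpha\,\kappa_1^{1/3}.\tag{A.9}$$

Take coordinates $(a,b)$ about the center $o$ of $W$, and let $\psi_0=(a^2+b^2)(b-\delta)$. Then $\{\psi_0\ge0\}=\{o\}\cup\{b\ge\delta\}$. The point $o$ is a non-degenerate local maximum, and $\nabla\psi_0\ne0$ on the line $b=\delta$. Every $\psi$ in a small $C^3(B)$ neighborhood $\mathcal U$ of $\psi_0$ thus has a unique local maximizer $o_\psi$ near $o$. For small $\eta>0$, the set $\{\psi>\psi(o_\psi)-\eta\}\cap B(o,2\delta)$ has two parts.

- The first is an oval lying between the discs of radii $c\sqrt\eta$ and $K\sqrt\eta$ about $o_\psi$. On its boundary the gradient has order $\sqrt\eta$ and the curvature has order $1/\sqrt\eta$.
- The second is the region above a graph close to $b=\delta$, which moves by $O(\eta)$ with the level. On this graph the gradient has order one and the curvature has modulus at most $1/(2\delta)$.

Let $\delta+d(\psi)$ be the distance from $o_\psi$ to the graph for $\eta=0$. The distance between the two parts is continuous in $\eta$, and lies between $\delta+d-K\sqrt\eta$ and $\delta+d-c\sqrt\eta$. If $r$ is small and $r<d(\psi)<2r$, it therefore equals $\delta$ for some $\eta$ of order $r^2$.

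Now $f-y/g$ is constant on $B(o,2\delta)$. On the event
$$E_r=\{y/g\in\mathcal U,\ r<d(y/g)<2r\},$$
the function $f$ thus has a neck with $\lambda(C')\le Kr^2$. By (A.9), this neck has $\gamma\ge cr^{2/3}$. Also $P_\rho(C'\subset W_\rho)\ge c$, and $\varphi(v-\ell)\ge c$ because the linear statistic $\xi$ is bounded on $E_r$.

It remains to show that $P(E_r)\ge cr$. The function $d$ is Lipschitz on $\mathcal U$, and $d(\psi_0-\tau(a^2+b^2))=\tau$. By Lemma 2.1, choose $g_1=\operatorname{Cov}(y(\cdot),\xi_1)$ with $g_1/g$ close to $-(a^2+b^2)$. Write $y=y_1+\tau g_1$, where $\tau$ is normal and independent of $y_1$.

By Lemma 2.1 again, with positive probability the line $\tau\mapsto(y_1+\tau g_1)/g$ passes very near $\psi_0$ at some $|\tau|\le K$. It then has a segment in $\mathcal U$ along which $d$ goes from below zero to above a fixed positive number. By the Lipschitz property, the set of $\tau$ in this segment with $r<d<2r$ has length at least $cr$. Hence $P(E_r)\ge cr$.

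By (A.7) and (A.8), we conclude that $\Psi(0)>0$ and $\Psi(0)-\Psi(Kr^2)\ge cr^{5/3}$. Since $F^\circ(x)\le Kx$ by Step 2,
$$EN_0^\circ\,\Gamma(x)=\Psi(0)-\Psi(x)-F^\circ(x)\Psi(0)\ge cx^{5/6}-Kx$$
for small $x$. This completes the proof. □
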